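\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{A Curse of Dimensionality for Pointwise Values of Anisotropic McKean--Vlasov FBSDEs with Density Dependence}
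\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-free error bounds are known for McKean--Vlasov forward-backward stochastic differential equations (MV-FBSDEs) whose coefficients are Lipschitz in a suitable weak metric on laws. Congestion models depend instead on the value of the density. We prove that this dependence can cause a curse of dimensionality, even for monotone games with weak coupling and a short horizon.

We consider a mean-field game on a $d$-dimensional torus of side at least $d$, with standard noise, uniform initial law, a potential $V$, and Hamiltonian $\frac12p\cdot Ap$, where $A$ and $A^{-1}$ are bounded. The local coupling is nondecreasing, and is analytic with positive slope at the uniform density. Let $D$ be the squared Frobenius distance from $A$ to the multiples of the identity, and assume $D\ge C\log d$. Then every randomized algorithm needs $e^{cD}$ evaluations of $V$ to compute the value function at one prescribed point to a fixed small accuracy, even if $V$ lies in the unit ball of $C^k$. Here $D$ is of order $d$ unless the spectrum of $A$ concentrates. For the logarithmic coupling the bound persists when an error of order $D$ is allowed. The cause is a resonance between the forward and backward equations, which amplifies potentials of size $e^{-cD}$. For short horizons we show that this exponent has the right order. The lower bounds concern prescribed points, not errors averaged over the population.
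\end{abstract}

\noindent\textbf{Keywords:} McKean--Vlasov FBSDE, mean-field games, local coupling, curse of dimensionality, randomized algorithms, neural networks.

\section{Introduction}

Mean-field games \cite{LL,HMC} describe equilibria of large populations of small agents. An equilibrium can be characterized by a McKean--Vlasov forward-backward stochastic differential equation (MV-FBSDE), or by a Hamilton--Jacobi--Bellman equation coupled to a Fokker--Planck equation \cite{CD}. Grid methods for these equations have a cost exponential in the dimension $d$ of the state. Much recent work aims to avoid this curse of dimensionality (CoD) by sampling and by neural networks.

In this paper we ask whether that is possible when agents react to the density of the population at their own location. We study the MV-FBSDE
\begin{equation}\label{eq:fbsde}
\begin{dcases}
\mathrm{d}X_t=-AZ_t\ud t+\mathrm{d}W_t, & X_0\text{ uniform on }\TT,\\
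\mathrm{d}Y_t=-\big[\half Z_t\cdot AZ_t+f(\log\rho_t(X_t))+V(t,X_t)\big]\ud t+Z_t\cdot\mathrm{d}W_t, & Y_T=0,
\end{dcases}
\end{equation}
on $\TT=(\RR/L\mathbb Z)^d$, where $\rho_t$ is the density of $X_t$ with respect to the uniform law. It describes agents who choose their drift $\alpha$ and pay $\half\alpha\cdot A^{-1}\alpha+f(\log\rho_t)+V$ per unit time. The matrix $A$ is constant and positive definite, and $f$ is nondecreasing, so the game is monotone in the sense of Lasry and Lions.

Several results suggest a positive answer. Monte Carlo methods of polynomial cost exist for semilinear heat equations \cite{HJKNW} and for McKean--Vlasov SDEs with kernel interaction \cite{HKN}, and the latter can be approximated by networks of polynomial size \cite{NN}. Neural solvers have been applied to high-dimensional games with congestion costs \cite{ROLNF,LFLNO}. Monotonicity yields convergence rates for iterative methods; see \cite{BEVZ} for a recent example. Particle methods for density-dependent diffusions do have rates that deteriorate with $d$ \cite{BM}, but these are upper bounds for particular schemes. Known hardness results concern other settings, such as deterministic algorithms for dynamic programming \cite{CT} and finite-state games without monotonicity \cite{YGH}.

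Our starting point is the work of Han, Hu and Long \cite{HHL}. They bound the error of a deep learning method by its training losses, with rates free of the CoD. Their coefficients are Lipschitz in an integral probability metric from \cite{HHL2}, which excludes \eqref{eq:fbsde}, and they name density dependence as a problem for future work. We show that, for values at a prescribed point, this problem contains an obstruction that applies to every algorithm. It is governed by the anisotropy of the control cost relative to the noise,
\begin{equation}\label{eq:D}
D=\|A-aI\|_F^2,\qquad a=\tr A/d.
\end{equation}
Thus $D/d$ is the variance of the eigenvalues of $A$.

Suppose that $A$ and $A^{-1}$ are bounded, that $L\ge d$, and that $f$ is analytic near $0$ with $f'(0)>0$. Fix a horizon $T>0$ and a smoothness order $k$. Let $u$ be the value function, so that $Y_t=u(t,X_t)$. Our results are the following.
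\begin{enumerate}
\item If $D\ge C\log d$, every randomized algorithm that finds $u(0,0)$ or $\log\rho_T(0)$ to a fixed small accuracy, for $V$ in the unit ball of $C^k$, needs $e^{cD}$ evaluations of $V$. For the logarithmic coupling this holds even at accuracy $cD$ (Theorem~\ref{thm:main}(b)). For example, $A=\mathrm{diag}(I_{d/2},1.01\,I_{d/2})$ gives the bound $e^{cd}$. Without the coupling, polynomially many evaluations suffice at any fixed accuracy (Proposition~\ref{prop:stable}(d)).
\item Under the same condition, a potential of size $e^{-cD}$ in $C^k$ can change $u(0,0)$ by a constant, and by $cD$ for the logarithmic coupling. Such a potential can also produce a value function whose uniform approximation requires a ReLU network of size exponential in $d$ (Theorem~\ref{thm:main}(a),(c)).
\item For short horizons, potentials of size at most $ce^{-2D}$ in $C^1$ are amplified by at most $Ce^{D}$, whatever the dimension (Theorem~\ref{thm:upper}). So $D$ is the correct measure of the instability.
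\end{enumerate}
To our knowledge, the first result is the first lower bound exponential in the state dimension for a monotone mean-field game in which the difficulty is created by a local coupling.

Section~\ref{sec:model} specifies the problem and outlines the construction. Section~\ref{sec:analysis} proves the lower bounds. Section~\ref{sec:sharp} discusses their sharpness, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notations.} We use Euclidean norms for vectors and the induced operator norms for higher derivatives. For a function on $[0,T]\times\TT$,
\[
|\varphi|_m=\sum_{l\le m}\sup|\nabla^l\varphi|,\qquad \|\varphi\|_{C^k}=\max_{l+m\le k}\sup|\partial_t^l\nabla^m\varphi|.
\]
We write $\Delta_A=\tr(A\nabla^2)$ and $P_t=e^{t\Delta/2}$. In every dimension, $\sup|\nabla P_t\varphi|\le t^{-1/2}\sup|\varphi|$. Integrals over $\TT$ are taken against the uniform probability measure. The positive constants $c,C$ depend only on $T,K,f,k$ from Assumption~\ref{assu}, and never on $d$, $L$ or $A$.

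\section{Density-Dependent MV-FBSDEs and Their Solvers}\label{sec:model}

\subsection{The Model}

\begin{assu}\label{assu}
The numbers $T>0$ and $K\ge1$, the integer $k\ge1$ and the function $f$ are fixed.
\begin{enumerate}[(a)]
\item We have $d\ge2$ and $L\ge d$. The matrix $A$ is symmetric and $K^{-1}I\le A\le KI$.
\item The function $f\in C^2(\RR)$ is nondecreasing and is real analytic near $0$. Moreover $f(0)=0$ and $\lambda:=f'(0)>0$.
\end{enumerate}
\end{assu}

The \emph{logarithmic coupling} $\lambda\log\rho$ corresponds to $f(y)=\lambda y$. The power couplings $\rho^\beta-1$, $\beta>0$, are also covered.

Put $\ell=\log\rho$. By It\^o's formula, $Y_t=u(t,X_t)$ and $Z_t=\nabla u(t,X_t)$ solve \eqref{eq:fbsde} when
\begin{equation}\label{eq:mfg}
\begin{dcases}
\mc H[u,\ell]:=-\partial_tu-\half\Delta u+\half\nabla u\cdot A\nabla u-f(\ell)=V, & u(T,\cdot)=0,\\
\mc F[u,\ell]:=\partial_t\ell-\half\Delta\ell-\Delta_Au-\nabla\ell\cdot(\half\nabla\ell+A\nabla u)=0, & \ell(0,\cdot)=0.
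\end{dcases}
\end{equation}
The second equation is $\partial_t\rho=\half\Delta\rho+\operatorname{div}(\rho A\nabla u)$. A \emph{solution} always means a classical $C^{1,2}$ solution. Since the Hamiltonian is strictly convex and $f$ is nondecreasing, there is at most one \cite{LL}. For $V=0$ it is $u=\ell=0$.

The number $u(0,0)$ is the cost of a player who starts at the origin inside the equilibrium crowd. It is the value $Y_0$ that a BSDE solver started at that point should return. By translation invariance, any other point could be prescribed instead.

\subsection{Solvers}

Call $V\in C^\infty([0,T]\times\TT)$ \emph{admissible} if $\|V\|_{C^k}\le1$ and \eqref{eq:mfg} has a solution.

\begin{defn}\label{def:solver}
A \emph{solver} is a randomized algorithm that knows $d,L,A,T,f$ and learns about $V$ through adaptively chosen queries. A query at $(t,x)$ returns $V(t,x)$ and any derivatives of $V$ at that point. The solver computes a quantity \emph{to accuracy $\eps$} if, for every admissible $V$, its output is within $\eps$ of that quantity with probability at least $2/3$.
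\end{defn}

Only queries are counted, and all other computation is free. The definition includes grid methods, particle methods, multilevel Picard schemes, and neural methods trained on sampled points or paths with an ideal optimizer.

\subsection{Outline of the Construction}

\paragraph{Step 1. Find a resonance.}
Consider a wide complex Gaussian $g(x)=\exp(-\sum_is_ix_i^2)$ with $\re s_i>0$. In high dimension it approximately satisfies $\half\Delta g=-pg$ and $\Delta_Ag=-qg$ in the uniform norm, where $p=\sum s_i$ and $q=2\sum a_is_i$, and the $a_i$ are the eigenvalues of $A$. On such a profile, the linearization of \eqref{eq:mfg} becomes a boundary value problem in time. If $A=aI$, then $q=2ap$. Otherwise $\im q$ can be chosen freely, and for a suitable choice the boundary value problem has a nonzero solution without forcing.

\paragraph{Step 2. Make the residual exponentially small.}
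We correct this profile by a power series whose small parameter is $1/D$. The result solves the nonlinear system up to an error $e^{-cD}$.

\paragraph{Step 3. Hide the residual.}
We turn the approximate solution into an exact one. Its potential is smooth and is supported on any chosen one of $e^{cD}$ disjoint sets of times. A solver has to find that set.

\medskip
Step 2 follows the philosophy of complex Gaussian quasimodes for non-self-adjoint operators \cite{Davies,DSZ}, with $1/D$ in the role of the semiclassical parameter. Deducing a query bound from inputs with disjoint supports is standard in information-based complexity \cite{NW}.

\section{Complexity Analysis}\label{sec:analysis}

Throughout this section Assumption~\ref{assu} holds, and $D\ge C_0\log d$ for a large constant $C_0$. In particular $D\ge1$, and fixed powers of $d$ can be absorbed into factors $e^{-cD}$.

\subsection{A Forward-Backward Resonance}

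Let $\mathbb D$ be the space of $(u,\ell)\in C^1([0,T];\CC^2)$ with $u(T)=\ell(0)=0$. For $p,q\in\CC$ define
\[
\mc L(p,q):\mathbb D\to C([0,T];\CC^2),\qquad \mc L(p,q)(u,\ell)=(-u'+pu-\lambda\ell,\ \ell'+p\ell+qu).
\]
With $\kappa^2=p^2+\lambda q$, the homogeneous solutions with $\ell(0)=0$ are the multiples of
\begin{equation}\label{eq:mode}
e(t)=(e_1(t),e_2(t))=\Big(\cosh\kappa t+p\,\frac{\sinh\kappa t}{\kappa},\ -q\,\frac{\sinh\kappa t}{\kappa}\Big).
\end{equation}
Hence $\mc L(p,q)$ is invertible exactly when the entire function $\chi(p,q):=e_1(T)$ is nonzero. The inverse $G(p,q)$, as an operator into $\mathbb D$, is holomorphic on that set. We write $\|G\|$ for its norm as an operator on continuous functions.

If $\re p>0$ and both components of $\mc L(p,q)(u,\ell)$ are bounded by $R$, integration gives
\[
\sup|u|\le\frac{\lambda\sup|\ell|+R}{\re p},\qquad \sup|\ell|\le\frac{|q|\sup|u|+R}{\re p}.
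\]
So for every $C_1$ there is $C_2$ such that
\begin{equation}\label{eq:large}
\re p\ge C_2,\quad |q|\le C_1\re p\quad\Longrightarrow\quad \chi(p,q)\ne0,\quad \|G(p,q)\|\le C_2/\re p.
\end{equation}

\begin{lem}\label{lem:res}
There is a compact set $\mc R\subset\CC^2$, depending only on $T,K,\lambda$, on which $\chi=0$, $\re p>0$ and $e_2(T)\ne0$, and on which $\re q/\re p$ takes every value in $[2/K,2K]$.
\end{lem}

\begin{proof}
Let $m$ be a large integer. For $y\in[\pi m-\pi/4,\pi m-\pi/8]$ put
\[
\kappa=\frac{1+\mathrm iy}{T},\qquad p=-\kappa\coth\kappa T,\qquad q=-\frac{\kappa^2}{\lambda\sinh^2\kappa T}.
\]
Then $p^2+\lambda q=\kappa^2$, $\chi(p,q)=0$ and $e_2(T)\ne0$. Since $\sin2y\le-1/\sqrt2$, the number
\[
T\re p=\frac{-y\sin2y-\sinh2}{\cosh2-\cos2y}
\]
is positive and of order $m$. Next,
\[
\lambda T^2q=\frac{y^2}{\sinh^2\kappa T}+O(m),\qquad 2\re\sinh^2\kappa T=\cosh2\,\cos2y-1.
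\]
At each endpoint of the interval, $\sinh^2\kappa T$ does not depend on $m$. Its real part is negative at the left endpoint and positive at the right one. As $m\to\infty$, the ratio $\re q/\re p$ therefore tends to $-\infty$ and $+\infty$ at the two endpoints. Fix a large $m$, let $\mc R$ be the resulting arc, and apply the intermediate value theorem.
\end{proof}

Until the end of Section~\ref{sec:series} we work on $\RR^d$, in orthonormal coordinates that diagonalize $A$. Write its eigenvalues as $a_i=a+b_i$. Then $\sum b_i=0$, $|b_i|\le K$ and $D=\sum b_i^2\le K^2d$. Set
\[
w_i=\frac12\Big(\frac1d+\frac{b_i^2}{D}\Big),\qquad \bar a=\sum_ia_iw_i.
\]
These weights satisfy $\sum w_i=1$ and $1/(2d)\le w_i\le K^2/D$, and $\bar a\in[1/K,K]$. Choose $(p,q)\in\mc R$ with $\re q=2\bar a\re p$, and put
\[
\sigma=\re p,\qquad s_i=pw_i+(q/2-\bar ap)\,b_i/D.
\]
The coefficient $q/2-\bar ap$ is purely imaginary, $\sum a_ib_i=D$, and $b_i^2/D\le2w_i$. Therefore
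\begin{equation}\label{eq:s}
\sum_is_i=p,\qquad 2\sum_ia_is_i=q,\qquad \re s_i=\sigma w_i,\qquad |s_i|^2\le Cw_i/D.
\end{equation}

Let $g(x)=\exp(-\sum s_ix_i^2)$. A \emph{mode} is a pair $\nu=(\nu_1,\nu_2)$ of nonnegative integers with \emph{level} $j=\nu_1+\nu_2\ge1$. We set $g_\nu=g^{\nu_1}\bar g^{\nu_2}$ and $p_\nu=\nu_1p+\nu_2\bar p$, and define $q_\nu$ and $s_{\nu,i}$ in the same way.

\begin{lem}\label{lem:laurent}
There is $\theta\in[c,\sigma/16]$ with the following property, where $\theta_j=(2j-1)\theta$. For every mode $\nu$ of level $j$, the function $z\mapsto G(p_\nu-z,q_\nu-2\bar az)$ is holomorphic near the circle $|z|=\theta_j$, and its Laurent coefficients on that circle satisfy
\[
\sum_{l\in\mathbb Z}\|G_{\nu,l}\|\,\theta_j^l\le C/j.
\]
\end{lem}

\begin{proof}
On the disc $|z|\le j\sigma/4$ we have $\re(p_\nu-z)\ge j\sigma/2$ and $|q_\nu-2\bar az|\le Cj$. This disc has radius at least $2\theta_j$ whenever $\theta\le\sigma/16$. So \eqref{eq:large} and Cauchy's inequalities prove the claim for all $j\ge j_0$, where $j_0$ depends only on $T,K,\lambda$.

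For each of the finitely many other modes, $z\mapsto\chi(p_\nu-z,q_\nu-2\bar az)$ is entire. By \eqref{eq:large} it is nonzero for large negative $z$, so its zeros are isolated. Choose $\theta\in(0,\sigma/16)$ so that none lies on the corresponding circle. Then $G$ is holomorphic and bounded on an annulus around each circle, which gives the estimate.

The same $\theta$, annuli and bounds work for all nearby values of $(p,q,\bar a)$. Covering the compact set $\mc R\times[1/K,K]$ by finitely many such neighborhoods makes the constants uniform.
\end{proof}

\subsection{Exponentially Accurate Solutions}\label{sec:series}

Let $\iota\in(0,1]$ be a small constant, to be fixed later. We use formal series
\[
\Phi=\sum_\nu g_\nu\,\Phi_\nu(t,r),\qquad r=(r_0,r_1,\dots,r_d),
\]
where each $\Phi_\nu$ is a power series in $r$ with coefficients continuous in $t$. Products are defined by $g_\nu g_{\nu'}=g_{\nu+\nu'}$. A series is evaluated as a function of $(t,x)$ by substituting
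\begin{equation}\label{eq:subst}
r_0=\sum_{i=1}^dw_ix_i^2,\qquad r_i=\iota w_ix_i^2\quad(1\le i\le d).
\end{equation}
Before this substitution the $d+1$ variables are independent. The redundant variable $r_0$ will let us invert the linear part at resonant modes.

Write $\partial_i=\partial/\partial r_i$, and let $E_i$ act on $\Phi_\nu$ by
\[
E_i=\sqrt{Dw_i}\,(\partial_0+\iota\partial_i)-\sqrt{D/w_i}\;s_{\nu,i},\qquad 1\le i\le d.
\]
By \eqref{eq:s}, its two coefficients are bounded by $K$ and $Cj$. The chain rule gives
\begin{equation}\label{eq:chain}
\partial_{x_i}=2x_i\sqrt{w_i/D}\,E_i,\qquad \half\partial_{x_i}^2=w_i\partial_0-s_{\nu,i}+M_i,\qquad M_i:=\iota w_i\partial_i+\frac{2}{\iota D}r_iE_i^2.
\end{equation}
For a pair $\Psi=(u,\ell)$ of finite series, it follows from \eqref{eq:s} that
\begin{equation}\label{eq:split}
(\mc H,\mc F)[\Psi]=\mc L\Psi-\mc M\Psi-\mc N(\Psi).
\end{equation}
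Here $\mc L$ acts on mode $\nu$ as $\mc L(p_\nu-\partial_0,q_\nu-2\bar a\partial_0)$, and
\begin{align*}
\mc M\Psi&=\sum_{i=1}^d\big(M_iu,\ M_i(\ell+2a_iu)\big),\\
\mc N(\Psi)&=\frac{2}{\iota D}\sum_{i=1}^dr_i\big(-a_i(E_iu)^2,\ E_i\ell\,(E_i\ell+2a_iE_iu)\big)+\big(f(\ell)-\lambda\ell,\ 0\big).
\end{align*}
The last term vanishes for the logarithmic coupling. Otherwise we use it only for small $\ell$, and interpret it by its Taylor series.

For $\gamma\in\{-1,0,1\}$ define
\[
[\Phi]_{\nu,m}=\max_{|\alpha|=m}\,\sup_t|\partial_r^\alpha\Phi_\nu(t,0)|,\qquad \|\Phi\|_\gamma=\sum_{\nu}\sum_{m\ge0}j^\gamma\,2^j\,\theta_j^{-m}\,[\Phi]_{\nu,m}.
\]
We call $m$ the \emph{degree}. For a pair, or a family $(\Phi^i)_{1\le i\le d}$, the maximum in $[\,\cdot\,]_{\nu,m}$ also runs over the components. Series of finite norm form a Banach space.

\begin{lem}\label{lem:norm}
The following statements hold with constants independent of $\iota$.
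\begin{enumerate}[(a)]
\item $\|(E_i\Phi^i)\|_\gamma+\|(\partial_i\Phi^i)\|_\gamma+\|(\partial_0\Phi^i)\|_\gamma\le C\|(\Phi^i)\|_{\gamma+1}$ for $\gamma=-1,0$.
\item $\|\Phi\Xi\|_0\le\|\Phi\|_0\|\Xi\|_0$ and $\|\sum_ir_i\Phi^i\Xi^i\|_0\le C\|(\Phi^i)\|_0\|(\Xi^i)\|_0$.
\item If all $\Phi^i$ have degree at most $n$, then $\|\sum_ir_i\Phi^i\|_0\le C(n+1)\|(\Phi^i)\|_{-1}$.
\item Suppose that $\Phi$ has only terms with $j+m\ge n$. After the substitution \eqref{eq:subst}, $\Phi$ and its partial derivatives in $x$ up to order three are bounded by $C(2/3)^ne^{-\sigma r_0/4}\|\Phi\|_0$. Moreover $|\nabla^2\Phi|\le C\|\Phi\|_0/D$.
\item There is a linear operator $\mc G$ on pairs such that $\mc L\mc G=I$ and $\|\mc G\Phi\|_1\le C\|\Phi\|_0$. All coefficients of $\mc G\Phi$ belong to $\mathbb D$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $[\partial_i\Phi]_{\nu,m}\le[\Phi]_{\nu,m+1}$ for all $0\le i\le d$. So differentiation has norm at most $\theta_j\le Cj$ on a mode of level $j$.

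(b) Take terms of levels $j',j''$ and degrees $m',m''$, and put $j=j'+j''$ and $m=m'+m''$. By Leibniz's rule, the bracket of their product is at most $\binom m{m'}$ times the product of their brackets. Also
\[
\binom m{m'}\theta_{j'}^{m'}\theta_{j''}^{m''}\le(\theta_{j'}+\theta_{j''})^m=(\theta_j-\theta)^m.
\]
This proves the first inequality. Since $\partial^\alpha(r_i\Phi^i)=\alpha_i\partial^{\alpha-\mathbf e_i}\Phi^i$ at $r=0$, we have
\begin{equation}\label{eq:mult}
\Big[\sum_ir_i\Phi^i\Big]_{\nu,m+1}\le(m+1)\,[(\Phi^i)]_{\nu,m}.
\end{equation}
The second inequality now follows from $(m+1)\theta(\theta_j-\theta)^m\le\theta_j^{m+1}$.

(c) Use \eqref{eq:mult} and $\theta_j\ge j\theta$.

(d) After substitution, $\sum_{i\ge0}r_i\le2r_0$ and $|g_\nu|=e^{-j\sigma r_0}$. The part of mode $\nu$ and degree $m$ is thus bounded by
\[
[\Phi]_{\nu,m}\frac{(2r_0)^m}{m!}e^{-j\sigma r_0}\le[\Phi]_{\nu,m}\Big(\frac4{j\sigma}\Big)^me^{-\sigma r_0/2}\le2^{-j-m}e^{-\sigma r_0/2}\cdot2^j\theta_j^{-m}[\Phi]_{\nu,m}.
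\]
Each $E_i$ costs a factor $Cj$ and lowers the degree by at most one. Also $|x_i|\sqrt{w_i}\le\sqrt{r_0}$. By \eqref{eq:chain}, up to three derivatives in $x$ cost at most $Cj^3(1+r_0)^{3/2}$. Summing over $\nu$ and $m$ gives the first claim. For the second, write
\[
\partial_{x_i}\partial_{x_l}\Phi=2\delta_{il}\sqrt{w_i/D}\,E_i\Phi+\frac4D(\sqrt{w_i}x_i)(\sqrt{w_l}x_l)E_iE_l\Phi.
\]
The first matrix is diagonal, and $\sqrt{w_i/D}\le K/D$. The second has Frobenius norm at most $4D^{-1}r_0\max_{i,l}|E_iE_l\Phi|$. The preceding estimate bounds both by $C\|\Phi\|_0/D$.

(e) Let $\mc J$ be integration in $r_0$ from $0$. Then $[\mc J\Phi]_{\nu,m+1}\le[\Phi]_{\nu,m}$. Put $S_l=\partial_0^l$ for $l\ge0$ and $S_l=\mc J^{-l}$ for $l<0$. On level $j$ the operator $S_l$ has norm at most $\theta_j^l$, and $\partial_0S_{l-1}=S_l$ for every $l\in\mathbb Z$.

On mode $\nu$ define $\mc G=\sum_lG_{\nu,l}S_l$. Lemma~\ref{lem:laurent} gives the norm bound. The sum also converges coefficientwise in $\mathbb D$, since $G$ is holomorphic as an operator into $\mathbb D$. Write $\mc L(p_\nu-z,q_\nu-2\bar az)=\mc L_0+z\mc L_1$. Comparing Laurent coefficients gives $\mc L_0G_{\nu,l}+\mc L_1G_{\nu,l-1}=\delta_{l0}I$. Hence $(\mc L_0+\partial_0\mc L_1)\mc G=I$.
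\end{proof}

\begin{thm}\label{thm:approx}
There are constants $\delta,c_1>0$ with the following property. Let $M=\delta$ in general, and $M=\delta D$ for the logarithmic coupling. There are real functions $\tilde u,\tilde\ell$ on $[0,T]\times\RR^d$, of class $C^1$ in $t$ and smooth in $x$, with compact support in $\{|x|<d/4\}$, such that $\tilde u(T,\cdot)=\tilde\ell(0,\cdot)=0$ and
\begin{gather}
|\mc H[\tilde u,\tilde\ell]|_1+|\mc F[\tilde u,\tilde\ell]|_1\le e^{-c_1D},\label{eq:residual}\\
\tilde u(0,0)\ge cM,\qquad|\tilde\ell(T,0)|\ge cM,\label{eq:big}\\
|\nabla^2\tilde u|+|\nabla^2\tilde\ell|\le C,\qquad|\nabla\tilde u|+|\nabla\tilde\ell|\le Cd,\qquad|\tilde\ell|\le CM.\label{eq:bounds}
\end{gather}
\end{thm}

\begin{proof}
Choose $\omega\in\{1,e^{\mathrm i\pi/3},e^{-\mathrm i\pi/3}\}$ with $|\re(\omega e_2(T))|\ge|e_2(T)|/2$. Let
\[
\Psi_0=M\re\big(\omega\,e(t)\,g\big),
\]
viewed as a series of level one and degree zero. By Lemma~\ref{lem:res}, its coefficients lie in $\mathbb D$ and $\mc L\Psi_0=0$. It satisfies \eqref{eq:big}, and $\|\Psi_0\|_1\le C_3M$ for a constant $C_3$.

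Put $n=\lfloor\iota^2D\rfloor$, which is at least $1$ once $C_0$ is large. Let $\Pi$ keep the terms whose level and degree are both at most $n$. We solve
\begin{equation}\label{eq:fixed}
\Psi=\Psi_0+\mc G\big(\mc M\Pi\Psi+\mc N(\Pi\Psi)\big)
\end{equation}
in the ball $\|\Psi\|_1\le2C_3M$. Lemma~\ref{lem:norm}(a),(c) gives
\[
\|\mc M\Pi\Psi\|_0\le C\Big(\iota+\frac{n+1}{\iota D}\Big)\|\Psi\|_1\le C\iota\|\Psi\|_1.
\]
By Lemma~\ref{lem:norm}(a),(b), the gradient terms of $\mc N$ have Lipschitz constant at most $CM/(\iota D)\le C\delta/\iota$ on this ball, from $\|\cdot\|_1$ to $\|\cdot\|_0$. If the term $f(\ell)-\lambda\ell$ is present, then $M=\delta$. For small $\delta$ its Taylor series converges in $\|\cdot\|_0$, with Lipschitz constant at most $C\delta$.

The last term of \eqref{eq:fixed} therefore vanishes at $0$ and has Lipschitz constant at most $C(\iota+\delta/\iota)$. We fix $\iota$ small, and then $\delta$ small. The contraction principle gives a solution with
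\[
\|\Psi-\Psi_0\|_1\le C(\iota+\delta/\iota)M.
\]
With these constants small enough, $\Pi\Psi$ satisfies \eqref{eq:big}. Every operation in \eqref{eq:fixed} commutes with the involution that conjugates coefficients and exchanges $\nu_1$ with $\nu_2$. So $\Pi\Psi$ evaluates to a real function. It is a finite sum, and it satisfies the boundary conditions.

Applying $\mc L$ to \eqref{eq:fixed} gives $\mc L\Psi=\mc M\Pi\Psi+\mc N(\Pi\Psi)$. The part of $\mc L$ without time derivatives is bounded from $\|\cdot\|_1$ to $\|\cdot\|_0$, so $\|\partial_t\Psi\|_0\le CM$. By \eqref{eq:split},
\[
(\mc H,\mc F)[\Pi\Psi]=-\mc L(I-\Pi)\Psi.
\]
The right side has $\|\cdot\|_0$-norm at most $CM$. All its terms have $j+m\ge n$, because $\mc L$ preserves the level and lowers the degree by at most one. Lemma~\ref{lem:norm}(d) bounds this residual and its first partial derivatives by $CM(2/3)^n\le e^{-cD}$. It also gives $|\Pi\Psi|\le CM$ and $|\nabla^2\Pi\Psi|\le CM/D\le C$.

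Finally, obtain $(\tilde u,\tilde\ell)$ by multiplying $\Pi\Psi$ by a fixed smooth cutoff in the variable $K^2r_0/D$, equal to $1$ below $1/128$ and to $0$ above $1/64$. On its support, $|x|^2\le2dr_0\le d^2/32$. Where the cutoff is not equal to $1$ we have $r_0\ge cD$. There Lemma~\ref{lem:norm}(d) bounds $\Pi\Psi$, $\partial_t\Pi\Psi$ and their partial derivatives in $x$ up to order three by $CMe^{-cD}$. So in this region the new residual, its gradient and the new Hessians are at most $Cd^Ce^{-cD}$. This proves \eqref{eq:residual} and the Hessian bound. The gradient bound follows from the Hessian bound and the size of the support.
\end{proof}

\subsection{Hiding the Residual}

Let $\Lambda=\{0,L/2\}^d\subset\TT$. Since $L\ge d$, the open balls of radius $d/4$ around its $2^d$ points are disjoint. For $S\subset\Lambda$, let $(\tilde u_S,\tilde\ell_S)$ be the sum of the translates of $(\tilde u,\tilde\ell)$ to the points of $S$. The operators $\mc H,\mc F$ are local and vanish at $(0,0)$. Hence this sum still satisfies \eqref{eq:residual} and \eqref{eq:bounds}. Put $\eta=e^{-c_1D}$.

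We cannot remove the residual by a stability argument, because the system is unstable. We use instead the freedom to choose $V$. Truncating the backward Duhamel integral after a short time makes the correction problem contractive, and the truncation error can be placed in narrow time windows.

\begin{lem}\label{lem:hide}
For every integer $N\ge1$ there are disjoint open sets $I_1,\dots,I_N\subset(0,T)$ with the following property. For every $i\le N$ and $S\subset\Lambda$ there is a smooth $V$, compactly supported in $I_i\times\TT$, for which \eqref{eq:mfg} has a solution $(u,\ell)$, and
\[
\|V\|_{C^k}\le Cd\,(d^5N)^{k+1}\eta,\qquad |u-\tilde u_S|_0+|\ell-\tilde\ell_S|_0\le C\eta.
\]
\end{lem}

\begin{proof}
We drop the subscript $S$, and write $(R_1,R_2)=(\mc H,\mc F)[\tilde u,\tilde\ell]$. Let $J=\lceil C_4d^4\rceil$ for a large constant $C_4$, and put $h=T/J\le1$ and $t_m=mh$. Define
\[
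I_i=\bigcup_{m=0}^{J-1}\big(t_m+(i-1)h/N,\ t_m+ih/N\big).
\]
Fix a smooth function $\zeta$ that increases from $0$ to $1$, with $\zeta'$ compactly supported in $(0,1)$. Put $\zeta_m(t)=\zeta\big(N(t-t_m)/h-i+1\big)$. For $s\in[t_m,t_{m+1})$ let
\[
\Gamma(t,s)=\zeta_{m-2}(t)\quad\text{if }m\ge2,\qquad\Gamma(t,s)=1\quad\text{if }m=0,1.
\]
Then $\Gamma=1$ when $s-t\le h$, and $\Gamma=0$ when $s-t\ge3h$. For $F\in C([0,T];C^1(\TT))$ define
\[
\mc WF(t)=\int_t^T\Gamma(t,s)P_{s-t}F(s)\ud s,\qquad
\mc VF(t)=-\sum_{m=2}^{J-1}\zeta_{m-2}'(t)\int_{t_m}^{t_{m+1}}P_{s-t}F(s)\ud s.
\]
Differentiation and the gradient bound for $P_t$ give
\begin{equation}\label{eq:W}
(-\partial_t-\half\Delta)\mc WF=F+\mc VF,\qquad\mc WF(T)=0,\qquad|\mc WF|_2\le C\sqrt h\,|F|_1.
\end{equation}

The function $\mc VF$ is compactly supported in $I_i\times\TT$. At each time at most one of its terms is nonzero, and in that term $s-t\ge h$. So $\mc VF$ is smooth. Each space derivative costs a factor $Ch^{-1/2}$, and each time derivative a factor $C(N+d)/h$. Thus
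\begin{equation}\label{eq:V}
\|\mc VF\|_{C^k}\le C(dN/h)^{k+1}|F|_0.
\end{equation}

Let $\beta=\nabla\tilde\ell+A\nabla\tilde u$, and let $\mc SF$ be the solution of $(\partial_t-\half\Delta-\beta\cdot\nabla)\psi=F$ with $\psi(0)=0$. By \eqref{eq:bounds}, $|\nabla\beta|\le C$. The flow of the associated diffusion therefore has Jacobian bounded by $e^{CT}$. The Bismut--Elworthy--Li formula \cite{EL} then bounds the gradient of its transition operator over a time $\tau$ by $e^{CT}\tau^{-1/2}$ times the supremum norm. Hence $|\mc SF|_1\le C|F|_0$.

We look for $u=\tilde u+\varphi$ and $\ell=\tilde\ell+\psi$. Define
\begin{align*}
F_1&=-R_1+f(\tilde\ell+\psi)-f(\tilde\ell)-\nabla\varphi\cdot A(\nabla\tilde u+\half\nabla\varphi),\\
F_2&=-R_2+\Delta_A\varphi+\nabla\tilde\ell\cdot A\nabla\varphi+\nabla\psi\cdot(\half\nabla\psi+A\nabla\varphi).
\end{align*}
If $(\varphi,\psi)=(\mc WF_1,\mc SF_2)$, then \eqref{eq:W} shows that $(u,\ell)$ solves \eqref{eq:mfg} with $V=\mc VF_1$.

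We solve this equation in $C([0,T];C^2)\times C([0,T];C^1)$. Take two pairs with $|\varphi|_2+|\psi|_1\le\varrho\le1$, and denote differences by a dot. The functions $f',f''$ are bounded on the relevant range, since either $f$ is linear or $|\tilde\ell|\le C$. By \eqref{eq:bounds},
\[
|\mc W\dot F_1|_2\le Cd\sqrt h\,(|\dot\varphi|_2+|\dot\psi|_1),\qquad
|\mc S\dot F_2|_1\le C_5d\,|\dot\varphi|_2+C\varrho\,|\dot\psi|_1,
\]
with $C_5\ge1$. Use the norm $4C_5d\,|\varphi|_2+|\psi|_1$. In this norm the map has Lipschitz constant at most $\frac14+C\varrho+Cd^2\sqrt h$. This is at most $\frac12$ if $\varrho$ is a small constant and $C_4$ is large. The image of $0$ has norm at most $C\eta$. So there is a fixed point of norm at most $C\eta$. It satisfies $|F_1|_0\le Cd\eta$, and \eqref{eq:V} gives the bound on $V$.

It remains to check regularity. Since $F_1\in C([0,T];C^1)$, we have $\varphi\in C^{1,2}$, and $\nabla^2\varphi$ is H\"older in $x$ uniformly in $t$. Since $F_2+\beta\cdot\nabla\psi$ is bounded, $\nabla\psi$ is H\"older in $x$ as well. Hence $F_2+\beta\cdot\nabla\psi$ is continuous and uniformly H\"older in $x$, and $\psi\in C^{1,2}$.
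\end{proof}

\subsection{The Lower Bounds}

A ReLU network below is a feedforward network with arbitrary real weights, an affine output node, and possibly skip connections. Its \emph{size} is its number of nodes, inputs included.

\begin{thm}\label{thm:main}
Under Assumption~\ref{assu} there are $c,C_0,\eps_0>0$, depending only on $T,K,f,k$, such that the following holds whenever $D\ge C_0\log d$. Let $\eps=\eps_0$ in general, and $\eps=\eps_0D$ for the logarithmic coupling.
\begin{enumerate}[(a)]
\item There is an admissible $V$ with $\|V\|_{C^k}\le e^{-cD}$ whose solution satisfies $u(0,0)\ge4\eps$ and $|\log\rho_T(0)|\ge4\eps$.
\item Every solver that computes $u(0,0)$ to accuracy $\eps$ makes at least $e^{cD}$ queries in expectation on the input $V=0$. The same holds for $\log\rho_T(0)$.
\item There is an admissible $V$ with $\|V\|_{C^k}\le e^{-cD}$ such that every ReLU network that approximates $u(0,\cdot)$ within $\eps$, uniformly on $[0,L)^d$, has size at least $c\,2^{d/4}$.
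\end{enumerate}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:hide} with $N=\lceil3e^{cD}\rceil$ and $c\le c_1/(2k+4)$, and call the resulting potentials $V_{i,S}$. If $C_0$ is large, then $\|V_{i,S}\|_{C^k}\le e^{-cD}$, so they are admissible. By \eqref{eq:big} we can fix $\eps_0$, and then enlarge $C_0$, so that their solutions satisfy
\begin{equation}\label{eq:sep}
u(0,y)\ge4\eps\ \text{ and }\ |\ell(T,y)|\ge4\eps\quad(y\in S),\qquad |u(0,y)|\le\eps\quad(y\in\Lambda\setminus S).
\end{equation}
Taking $S=\{0\}$ proves (a).

For (b), run the solver with the same random seed on $V=0$ and on $V_{i,\{0\}}$. Let $Q_i$ be the event that the first run queries a time in $I_i$. Outside $Q_i$ the two runs receive the same answers, so they return the same output. That output lies in $[-\eps,\eps]$ with probability at least $2/3$ in the first run. By \eqref{eq:sep}, it does so with probability at most $1/3$ in the second. Hence $\mathbb P(Q_i)\ge1/3$. The sets $I_i$ are disjoint, so the first run makes at least $\sum_i\mathbb P(Q_i)\ge N/3$ queries in expectation.

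For (c), suppose that for every $S\subset\Lambda$ some network of size at most $s$ approximates the value function for $V_{1,S}$ within $\eps$. By \eqref{eq:sep}, this network exceeds $5\eps/2$ at a point of $\Lambda$ exactly when the point lies in $S$. So thresholded networks of size at most $s$ shatter $2^d$ points.

A class of sets with $m$ real parameters, whose membership test uses at most $\tau$ arithmetic operations and comparisons, has VC dimension at most $4m(\tau+2)$; see \cite{GJ} and \cite[Theorem~8.4]{AB}. All networks of size at most $s$ embed in one architecture with $m,\tau\le Cs^2$. Therefore $2^d\le Cs^4$.
\end{proof}

If the variance of the eigenvalues of $A$ is bounded below, part (b) gives $e^{cd}$ queries for all large $d$. The cost is already superpolynomial when $D/\log d\to\infty$. For example, if half of the eigenvalues equal $1+d^{-1/4}$ and half equal $1-d^{-1/4}$, then $\|A-I\|\to0$ and the bound is $e^{c\sqrt d}$. The proof of (b) is unchanged if a query reveals the whole function $V(t,\cdot)$.

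Part (a) limits what a training loss can certify. Regard its solution as a candidate for the problem with $V=0$. The candidate density is exactly the one generated by the candidate control. Along every path, from every starting point, the terminal mismatch in the BSDE is $|\int_0^TV(t,X_t)\ud t|\le Te^{-cD}$. Yet $Y_0$ is wrong by at least $4\eps$ at the origin. An estimate that bounds this error by a fixed power of such losses, in the manner of \cite{HHL}, must therefore have a constant exponential in $D$.

Part (c) concerns approximation theorems that convert networks for the data into networks for the solution. When $D$ is of order $d$, the zero network approximates the potential in (c) to exponential accuracy. Its value function has no uniform approximation of subexponential size, even at constant accuracy.

\begin{rem}
Theorem~\ref{thm:main} does not contradict \cite{HHL}, whose assumptions exclude density dependence and whose errors are averaged over the population. It is also asymptotic: the constant $c$ may be very small when the horizon or the coupling is small.
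\end{rem}

\section{Sharpness Results}\label{sec:sharp}

\subsection{A Matching Bound on the Amplification}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{assu} hold, with $T\le1/(22K\lambda)$ and any $D\ge0$. If $V$ is smooth and $|V|_1\le ce^{-2D}$, then \eqref{eq:mfg} has a solution, and
\[
|u|_2+|\ell|_1\le Ce^D|V|_1.
\]
\end{thm}

\begin{proof}
Let $B=A-aI$. For $s>0$ and complex $|z|\le s/(4K)$, the operator $e^{z\Delta_B}P_s$ is convolution with a product of Gaussians of complex variances $v_i=s+2zb_i$. The $L^1(\RR^d)$ norm of this kernel is
\[
\prod_i\Big(1+\frac{(\im v_i)^2}{(\re v_i)^2}\Big)^{1/4}\le\prod_i(1+b_i^2/K^2)^{1/4}\le e^D.
\]
Cauchy's inequality in $z$ gives
\begin{equation}\label{eq:cauchy}
\|\Delta_B^mP_s\|\le e^D\,m!\,(4K/s)^m
\end{equation}
as an operator on $C(\TT)$. Convolution commutes with derivatives, so the same bound holds on $C^1(\TT)$.

Put $\mc G_+F(t)=\int_t^TP_{s-t}F(s)\ud s$ and $\mc G_-F(t)=\int_0^tP_{t-s}F(s)\ud s$. For $u=\mc G_+F$ we have $(\partial_t-\half\Delta)u=-\Delta u-F$. Duhamel's formula then shows that $\mc K:=\mc G_-\Delta_A\mc G_+$ equals $\mc K_0+\mc K_1$, where
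\[
\mc K_0F=a\big(P_t[\mc G_+F(0)]-\mc G_+F-\mc G_-F\big),\qquad\mc K_1=\mc G_-\Delta_B\mc G_+.
\]
The operator $\mc K_0$ is a time integral of heat operators, with total weight at most $3KT$.

Consider a product of $n$ factors, of which $m\ge1$ are $\mc K_1$ and the rest are $\mc K_0$. It is an iterated time integral of $\Delta_B^mP_s$. The total heat time $s$ is at least the sum of the $2m$ time lags $\tau_l$ from the factors $\mc K_1$. By the inequality of arithmetic and geometric means, $s^{-m}\le(2m)^{-m}\prod_l\tau_l^{-1/2}$. Each $\tau_l^{-1/2}$ integrates to at most $2\sqrt T$.

By \eqref{eq:cauchy}, the product has norm at most $e^D(8KT)^m(3KT)^{n-m}$ with respect to $|\cdot|_1$. This also holds for $m=0$. Thus $\|\mc K^n\|\le e^D(11KT)^n$. By the Neumann series, $(I-\lambda\mc K)^{-1}$ and $(I-\lambda\mc K)^{-1}\mc K$ both have norm at most $Ce^D$.

System \eqref{eq:mfg} can be written as
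\[
\ell=(I-\lambda\mc K)^{-1}(\mc KN_1+\mc G_-N_2),\qquad u=\mc G_+(\lambda\ell+N_1),
\]
where $N_1=V+f(\ell)-\lambda\ell-\half\nabla u\cdot A\nabla u$ and $N_2=\nabla\ell\cdot(\half\nabla\ell+A\nabla u)$. For given $N_1,N_2$, these formulas yield
\[
|u|_2+|\ell|_1\le Ce^D(|N_1|_1+|N_2|_0).
\]
On the ball $|u|_2+|\ell|_1\le\varrho\le1$, the pair $(N_1,N_2)$ has Lipschitz constant $C\varrho$ in these norms. With $\varrho=2Ce^D|V|_1$ and $c$ small, we obtain a contraction of the ball. Its fixed point is classical, as in Lemma~\ref{lem:hide}.
\end{proof}

For short horizons and $D\ge C_0\log d$, Theorems~\ref{thm:main}(a) and~\ref{thm:upper} together show that the smallest $C^1$ size of a potential that moves $u(0,0)$ by $\eps_0$ is $e^{-\Theta(D)}$. This identifies the order of the amplification. It is not an upper bound on the query complexity over all admissible potentials.

\subsection{Four Cases Without the Instability}

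The next proposition holds for every horizon. It shows that the instability needs anisotropy, a pointwise error criterion and a local coupling. The arguments are standard. Part (a) uses the order structure of the Hopf--Cole variables, exploited by Gu\'eant \cite{Gueant}. Parts (b) and (c) use the Lasry--Lions identity \cite{LL}.

\begin{prop}\label{prop:stable}
Let $(u,\ell)$ solve \eqref{eq:mfg} under Assumption~\ref{assu}, with the coupling modified as stated in (c) and (d).
\begin{enumerate}[(a)]
\item If $A=aI$, then $|u|_0\le T|V|_0+T\max\{|f(y)|:|y|\le2aT|V|_0\}$.
\item For every $A$, we have $\EE\int_0^T|Z_t|^2\ud t\le4KT|V|_0$.
\item Replace $f(\ell(t,x))$ by $F(x,\mu_t)$, where $\mu_t$ is the law of $X_t$ and $\mu_0$ is uniform. Suppose that $\int F(x,\mu)\ud(\mu-\mu_0)\ge0$ and $|F(x,\mu)|\le K\,W_1(\mu,\mu_0)$, where $W_1$ is the Wasserstein distance. Then $|u|_0\le T|V|_0+C|V|_0^{1/2}$.
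\item Replace $f$ by $0$. For each fixed $\eps>0$, some solver computes $u(0,0)$ to accuracy $\eps$ with a number of queries polynomial in $d$. The degree may depend on $\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The function $v=\ell+au$ solves $\partial_tv-\half\Delta v-\half|\nabla v|^2=-a(f(v-au)+V)$. Let $u^*(t)$ and $v^*(t)$ be the spatial maxima of $u$ and $v$, and put $y=v^*-au^*$. Evaluate each equation at a maximum point and use the monotonicity of $f$. For almost every $t$,
\[
-(u^*)'\le f(y)+|V|_0,\qquad(v^*)'\le-af(y)+a|V|_0.
\]
So $y'\le2a|V|_0$. Since $y(0)=0$, we get $y\le2aT|V|_0$. Integrating the first inequality bounds $u$ from above. Minima are treated in the same way.

(b) Differentiating $\int u(\rho-1)$ in time and using the boundary conditions gives
\[
\int_0^T\!\!\int\Big[\half(\rho+1)\nabla u\cdot A\nabla u+f(\ell)(\rho-1)\Big]=-\int_0^T\!\!\int V(\rho-1)\le2T|V|_0.
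\]
The claim follows because $f(\ell)(\rho-1)\ge0$.

(c) The same identity gives the bound in (b). Since $X_0+W_t$ is uniform,
\[
W_1(\mu_t,\mu_0)\le\EE\int_0^T|AZ_s|\ud s\le C|V|_0^{1/2}.
\]
Now apply the maximum principle to the equation for $u$.

(d) Comparison with translates gives $|\nabla u|\le T$ for admissible $V$. With $H(p)=\half p\cdot Ap$ and a standard Gaussian vector $\xi$,
\[
\nabla u(t,x)=\int_t^T(s-t)^{-1/2}\,\EE\big[(V-H(\nabla u))(s,x+\sqrt{s-t}\,\xi)\,\xi\big]\ud s.
\]
Define estimators of $\nabla u$ recursively, starting from $0$. At stage $m+1$, average $N$ samples of this formula, with $s$ drawn from a density proportional to $(s-t)^{-1/2}$. In each sample use an independent stage-$m$ estimate of $\nabla u$. Project the average onto the ball of radius $T$.

Let $\epsilon_m(t)$ be the supremum over $x$ of the root-mean-square error. Each sample has second moment at most $Cd$, and the bias is controlled by the gradient bound for $P_t$. Hence
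\[
\epsilon_{m+1}(t)\le C\sqrt{d/N}+C\int_t^T(s-t)^{-1/2}\epsilon_m(s)\ud s.
\]
Iteration gives $\epsilon_m\le C\sqrt{d/N}+C^{m+1}/\sqrt{m!}$. Take $N=\lceil Cd/\eps^2\rceil$ and $m$ large, independently of $d$. One further average estimates $u(0,0)=\int_0^T\EE[(V-H(\nabla u))(s,W_s)]\ud s$. The total number of queries is at most $(m+1)N^{m+1}$, and Chebyshev's inequality completes the proof.
\end{proof}

The metrics used in \cite{HHL} are bounded by a multiple of $W_1$. Part (c) therefore covers monotone interactions of the kind considered there, once they are normalized to vanish at the uniform law.

\section{Conclusion}\label{sec:conclusion}

We have shown that a monotone local coupling can make one value of a mean-field game exponentially expensive to compute. This happens for smooth data and for every fixed horizon, on a torus of side at least $d$, once the control cost is sufficiently anisotropic relative to the noise. The same mechanism rules out dimension-free pointwise error bounds in terms of training losses.

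Three questions remain open here. The Gaussian profile needs a domain of side comparable to $d$, and we do not know the complexity on the unit torus with unit noise. We have proved the matching amplification bound only for short horizons. Finally, our bounds do not address errors averaged over the population. Proposition~\ref{prop:stable}(b) suggests that this is the right criterion for dimension-free guarantees under density dependence.

\end{document}
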